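# ON ATTRACTING SADDLE POINTS OF A SECANT TYPE METHOD FOR NONLINEAR LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

UDC 519.6

ABSTRACT. The Secant type method of Shakhno, Gnatyshyn and Iakymchuk joins the Gauss-Newton method ($\alpha=0$) to the Secant method ($\alpha=1$). We study it with the usual componentwise divided difference and a constant parameter $\alpha$, for $C^2$ residual functions, near stationary points with a full rank Jacobian and a nonsingular Hessian. Both end methods are locally repelled by every such saddle point. For every $0<\alpha<1$ we construct a problem with quadratic residuals for which the method converges to a saddle point from all nearby starting pairs. The least dimension in which this happens lies between $(2-\alpha)/(1-\alpha)$ and $(\alpha(1-\alpha))^{-C}$, where $C$ is an absolute constant. The normalized residual needed is determined up to an absolute factor. For $0<\alpha<1$ we also construct attracting solutions with arbitrarily large normalized residual, which neither end method has.

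*Key words.* Nonlinear least squares problem, secant type method, divided difference, saddle point, inertia, lower bound.

## 1. Introduction

We consider the problem

$$\min f(x):=\tfrac12F(x)^TF(x),\qquad F:\mathbb R^n\to\mathbb R^m,\quad m\ge n. \tag{1.1}$$

Shakhno, Gnatyshyn and Iakymchuk [10] proposed to solve it by the method

$$x_{k+1}=x_k-(A_k^TA_k)^{-1}A_k^TF(x_k),\qquad A_k=F\big(x_k,\,x_k+\alpha_k(x_{k-1}-x_k)\big), \tag{1.2}$$

where $\alpha_k\in[0,1]$. We use the divided difference with which they compute, namely

$$F(x,y)_{ij}=\frac{F_i(x_1,\dots,x_j,y_{j+1},\dots,y_n)-F_i(x_1,\dots,x_{j-1},y_j,\dots,y_n)}{x_j-y_j}, \tag{1.3}$$

extended by continuity to $x_j=y_j$. Unless stated otherwise, $\alpha_k=\alpha$ is constant. The values $0$ and $1$ give the Gauss-Newton and Secant methods. The values $0.2$, $0.4$, $0.6$ and $0.8$ are also tested in [10].

The theorems of [10] give conditions under which a solution with a small residual attracts the iterates. Later work on related methods, such as [1], weakens the Lipschitz conditions and enlarges the convergence ball. For the Gauss-Newton method a converse is classical: a nondegenerate attracting point is a local minimizer with a small residual, and saddle points repel [3, Section 9.2]. Avoidance of saddle points is also known for gradient and coordinate descent [8], and for finite difference gradient descent with a vanishing difference step [5].

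In this paper we ask whether the results of [10] can be completed by such a converse. The answer is affirmative exactly at the two ends of the parameter interval. For every $0<\alpha<1$ there are attracting saddle points (Theorem 3.1) and attracting solutions with arbitrarily large normalized residual (Corollary 5.2). In these examples the divided difference has full column rank and satisfies the Lipschitz condition in the whole space. Theorem 4.1 gives lower bounds for the dimension and the residual of any nondegenerate attracting saddle point. To our knowledge, neither the examples nor the dimension bound have appeared before.

The cause is the asymmetry of (1.3), which acts like a gyroscopic force. In mechanics, gyroscopic forces together with indefinite damping can stabilize a saddle point of the potential [11]. There the damping is chosen freely and stability refers to a half-plane. Here the damping is determined by $F'(x_*)$ and $f''(x_*)$, and the spectrum must fit into the unit disc, so a different construction is needed. Ours uses the approximation of normal matrices by nilpotent ones, which goes back to Berg [2] and Herrero [6].

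## 2. Definitions and auxiliary lemmas

Norms are Euclidean and spectral. For a square matrix $X$ put $\operatorname{Re}X=(X+X^*)/2$ and $\operatorname{Im}X=(X-X^*)/(2i)$. The numbers of positive and negative eigenvalues of a Hermitian matrix $X$ are denoted by $\nu_+(X)$ and $\nu_-(X)$.

**Definition 2.1** *A stationary point $x_*$ of $f$ is regular if $F\in C^2$ near $x_*$, $F'(x_*)$ has full column rank and $f''(x_*)$ is nonsingular. Its index is $\nu=\nu_-(f''(x_*))$. It is a saddle point if $\nu\ge1$.*

At a regular point we write

$$H=F'(x_*)^TF'(x_*),\qquad S=\sum_{j=1}^mF_j(x_*)F_j''(x_*)=T+T^T, \tag{2.1}$$

where $T$ is lower triangular. Then $f''(x_*)=H+S$. The spectral radius $\sigma$ of $H^{-1}S$ is called the *normalized residual*. It is the asymptotic convergence factor of the Gauss-Newton method [3, 4].

Corollary 5.1 of [10] requires $2\sqrt2\beta^2L\|F(x_*)\|<1$, where $\beta^2=\|H^{-1}\|$ and $L$ is the Lipschitz constant of the divided difference. Since $\|S\|\le2L\|F(x_*)\|$, that condition implies $\sigma<1/\sqrt2$.

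**Definition 2.2** *The point $x_*$ is attracting if there are $C>0$ and $\theta\in(0,1)$ such that, for all $x_{-1},x_0$ near $x_*$, the iterates are defined and*
$$\|x_k-x_*\|\le C\theta^k(\|x_0-x_*\|+\|x_{-1}-x_*\|).$$
*It is repelling if there is a closed ball about $x_*$ which the iterates leave for almost every pair $x_{-1},x_0$ in it.*

For any complex matrices $H=H^*>0$ and $T$ of order $n$, put

$$P(\lambda)=\lambda^2H+\lambda T+\big((1-\alpha)\lambda+\alpha\big)T^*. \tag{2.2}$$

The $2n$ roots of $\det P$ are called the eigenvalues of $P$. The first lemma is the standard linearization principle, applied to (1.2).

**Lemma 2.3** *Let $x_*$ be regular and let $H,T$ be given by (2.1). Then $x_*$ is attracting if and only if all eigenvalues of $P$ satisfy $|\lambda|<1$. If some eigenvalue satisfies $|\lambda|>1$, then $x_*$ is repelling.*

*Proof.* Let $x_*=0$. Column $j$ of $F(x,y)$ equals

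$$\int_0^1\partial_jF(x_1,\dots,x_{j-1},y_j+t(x_j-y_j),y_{j+1},\dots,y_n)\,dt.$$

Hence $F(x,y)$ is of class $C^1$. The function $F(0)^TF(x)$ has gradient $Sx+o(\|x\|)$, so

$$F(x,y)^TF(0)=Tx+T^Ty+o(\|x\|+\|y\|).$$

Substitution into (1.2) gives

$$Hx_{k+1}=-Tx_k-T^T\big((1-\alpha)x_k+\alpha x_{k-1}\big)+o(\|x_k\|+\|x_{k-1}\|).$$

Thus the map $\Psi:(x_k,x_{k-1})\mapsto(x_{k+1},x_k)$ is $C^1$, and $\Psi'(0)$ has the same eigenvalues as $P$. If they lie in the open unit disc, then $\Psi$ is a local contraction in a suitable norm. Conversely, attraction implies $\|\Psi'(0)^k\|=O(\theta^k)$, as one sees by letting the starting pair tend to zero.

Now let $E_u\ne\{0\}$ and $E_c$ be the spectral subspaces of $\Psi'(0)$ for $|\lambda|>1$ and $|\lambda|\le1$. In suitable norms, $\Psi'(0)$ expands $E_u$ by at least $\theta_1$ and $E_c$ by at most $\theta_2$, where $\theta_1>\theta_2>1$. Use the maximum of these two norms. On a small closed neighbourhood, $\Psi-\Psi'(0)$ has a Lipschitz constant $\varepsilon<(\theta_1-\theta_2)/2$.

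Suppose two distinct orbits stay in this neighbourhood and their initial difference lies in $E_u$. By induction, the $E_u$ component of their difference remains at least as large as the $E_c$ component and grows by a factor of at least $\theta_1-\varepsilon>1$ at each step. This is impossible. So the closed set of starting pairs whose orbits stay meets each translate of $E_u$ at most once. By Fubini's theorem it has measure zero. □

For $0<\alpha\le1$ we introduce

$$a=1+\frac\alpha2,\qquad b=1-\frac\alpha2,\qquad \gamma=\frac\alpha2\sqrt{\frac ab},\qquad \omega=-\frac\alpha2+i\gamma .$$

Direct calculation gives

$$|\omega|^2=\frac{\alpha^2}{2-\alpha},\qquad |\omega-1|^2=a^2+\gamma^2=\frac ab,\qquad \frac\gamma a=\frac{\alpha}{\sqrt{4-\alpha^2}}\le\frac1{\sqrt3}. \tag{2.3}$$

The points $\lambda_1=1$, $\lambda_2=\omega$, $\lambda_3=\bar\omega$ therefore lie on the circle

$$\Gamma:\quad |\lambda-1|^2+b^{-1}\operatorname{Re}(\lambda-1)=0 .$$

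It has radius $R=1/(2b)$ and centre $c=1-R$. For $\alpha=1$ it is the unit circle. For $\alpha<1$ it is smaller and touches the unit circle from inside at $1$. Our examples will have eigenvalues in the gap between the two circles.

**Lemma 2.4** *Let $0<\alpha\le1$ and $q_j(\lambda)=\prod_{s\ne j}(\lambda-\lambda_s)$. The polynomials (2.2) are exactly the polynomials*

$$P(\lambda)=\sum_{j=1}^3q_j(\lambda)K_j \tag{2.4}$$

*with Hermitian $K_j$ and $H=K_1+K_2+K_3>0$. Moreover, $P(1)=(a/b)K_1$.*

*Proof.* Put $\tau_1=\alpha/(2-\alpha)$, $\tau_2=\omega/\alpha$, $\tau_3=\bar\omega/\alpha$. From $\omega+\bar\omega=-\alpha$ and (2.3) we get

$$q_j(\lambda)=\lambda^2+\lambda\tau_j+((1-\alpha)\lambda+\alpha)\bar\tau_j .$$

So (2.4) means that $H=\sum K_j$ and $T=\sum\tau_jK_j$. The points $\tau_j$ are not collinear, so these equations determine Hermitian $K_j$ uniquely from $H$, $\operatorname{Re}T$ and $\operatorname{Im}T$. Finally, $q_1(1)=a/b$ and $q_2(1)=q_3(1)=0$. □

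The next lemma underlies both the examples and the lower bound. Its proof combines the usual argument for inertia theorems [12] with a compression of a normal matrix, as used for the Gauss-Lucas theorem in [9].

**Lemma 2.5** *Assume that in (2.4) $H>0$ and all $K_j$ are nonsingular, and let $\nu_j=\nu_-(K_j)$. Then $P$ has no eigenvalues on $\Gamma$ and exactly $\nu_1+\nu_2+\nu_3$ eigenvalues outside $\Gamma$. These satisfy*

$$\sum_{\lambda\ \mathrm{outside}\ \Gamma}\Big(b+\operatorname{Re}\frac1{\lambda-1}\Big)\ge b\,\nu_1. \tag{2.5}$$

*Proof.* On triples $y=(y_1,y_2,y_3)\in\mathbb C^{3n}$ define the form $[y,z]=\sum z_j^*K_jy_j$. It is positive definite on $\mathcal V=\{(v,v,v)\}$. The orthogonal complement of $\mathcal V$ for this form is

$$\mathcal X=\Big\{y:\ \sum K_jy_j=0\Big\}.$$

Hence $\mathbb C^{3n}=\mathcal X\oplus\mathcal V$, and on $\mathcal X$ the form is nondegenerate with $\nu_1+\nu_2+\nu_3$ negative squares.

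Let $\mathcal Dy=(\lambda_1y_1,\lambda_2y_2,\lambda_3y_3)$, and let $M$ be the $\mathcal X$-block of $\mathcal D$:

$$My=\mathcal Dy-(v,v,v),\qquad v=v(y)=H^{-1}\sum\lambda_jK_jy_j .$$

The $\mathcal V$-block of $(\lambda-\mathcal D)^{-1}$ is $H^{-1}\sum K_j/(\lambda-\lambda_j)$. Jacobi's identity for complementary minors gives $\det(\lambda-M)=\det P(\lambda)/\det H$. Since $|\lambda_j-c|=R$, the operator $U=(M-c)/R$ satisfies

$$[Uy,Uy]=[y,y]-R^{-2}v(y)^*Hv(y),\qquad y\in\mathcal X. \tag{2.6}$$

No eigenvector $y$ of $M$ has $v(y)=0$. Indeed, it would be an eigenvector of $\mathcal D$, so only one $y_j$ would be nonzero, contrary to $\sum K_jy_j=0$. By (2.6), $M$ has no eigenvalue on $\Gamma$, and no eigenvector with $[y,y]=0$.

Let $\mathcal X_{in}$ and $\mathcal X_{out}$ be the spectral subspaces of $M$ for the inside and outside of $\Gamma$. By (2.6),

$$[y,y]\ge[U^ky,U^ky]\to0\ \text{ on }\mathcal X_{in},\qquad [y,y]\le[U^{-k}y,U^{-k}y]\to0\ \text{ on }\mathcal X_{out}.$$

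The form is nondegenerate, so $\dim\mathcal X_{out}=\nu_1+\nu_2+\nu_3$. The vectors of $\mathcal X_{out}$ with $[y,y]=0$ form a subspace invariant under $U^{-1}$. It contains no eigenvector and is therefore trivial. Thus $\langle y,z\rangle=-[y,z]$ is an inner product on $\mathcal X_{out}$.

Let $y\in\mathcal X_{out}$ and $u=(M-1)y$. Then (2.6) gives $\langle u+Ry,u+Ry\rangle\ge R^2\langle y,y\rangle$, that is,

$$\operatorname{Re}\langle y,u\rangle\ge-b\langle u,u\rangle .$$

Since $[My,y]=[\mathcal Dy,y]$, we also have

$$\operatorname{Re}\langle y,u\rangle=a\,(y_2^*K_2y_2+y_3^*K_3y_3).$$

This is nonnegative when $y_2$ and $y_3$ lie in the positive spectral subspaces of $K_2$ and $K_3$. These are $\nu_2+\nu_3$ linear conditions, which leave a subspace of dimension at least $\nu_1$.

Consequently, the Hermitian part of $b+(M-1)^{-1}$ on $\mathcal X_{out}$ is positive semidefinite and has at least $\nu_1$ eigenvalues not less than $b$. Its trace is the left side of (2.5). □

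The following fact is known [6]. We include a proof by the technique of [2].

**Lemma 2.6** *For every integer $l\ge1$ there are a normal matrix $N$ and a nilpotent matrix $Q$ of order $l(l+1)$ such that $1$ is an eigenvalue of $N$ and*
$$\|N\|\le1,\qquad\|Q\|\le1,\qquad\|N-Q\|\le9/l.$$

*Proof.* Let $\Delta=\operatorname{diag}(0,1/l,\dots,1)$. Let $V_1,V_2$ be the matrices of the permutations $(1\,2)(3\,4)\cdots$ and $(2\,3)(4\,5)\cdots$ of $l+1$ elements. Their product is a cycle of length $l+1$. The matrices

$$V_s(t)=\tfrac12(I+V_s)+\tfrac12e^{i\pi t}(I-V_s)$$

are unitary and $\pi$-Lipschitz in $t$. They are block diagonal, and on each block $\Delta$ is within $1/(2l)$ of a scalar. Hence $\|V_s(t)\Delta-\Delta V_s(t)\|\le1/l$.

Put $W_j=V_1(j/l)V_2(j/l)$ and $X_j=W_j\Delta W_{j-1}^*$. Then $\|X_j-\Delta\|\le(2+2\pi)/l$. The product $X_l\cdots X_1=V_1V_2\Delta^l$ is a weighted cycle with one zero weight, so it is nilpotent. Therefore

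$$Q(z_1,\dots,z_l)=(X_lz_l,X_1z_1,\dots,X_{l-1}z_{l-1})$$

is nilpotent. Define $N$ by the same formula with every $X_j$ replaced by $\Delta$. It is the tensor product of a cyclic shift and $\Delta$, and has the required properties. □

**Lemma 2.7** *Let the leading principal minors $\Delta_j$ of a matrix $A$ be nonzero, and let $\Delta_0=1$. Then $Z^*AZ$ is lower triangular with diagonal entries $\Delta_j/\Delta_{j-1}$ for some nonsingular $Z$, which is real if $A$ is real.*

*Proof.* Factor $A=LU$, with $L$ lower triangular and $U$ unit upper triangular, and take $Z=U^{-1}$. Then $Z^*AZ=Z^*L$. □

## 3. Convergence of method (1.2) to a saddle point

Our examples have the form

$$F(x)=\begin{pmatrix}Jx\\1+x^TTx\end{pmatrix}\in\mathbb R^{n+1}, \tag{3.1}$$

where $J$ is nonsingular and $T$ is lower triangular. The origin is stationary, and (2.1) holds there with this $T$ and $H=J^TJ$. The matrix $F(x,y)$ consists of $J$ and the row $(Tx+T^Ty)^T$. So it has full column rank and satisfies the Lipschitz condition for all $x,y$.

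**Theorem 3.1** *There is an absolute constant $C$ such that for every $\alpha\in(0,1)$ some function (3.1) has the following properties:*

1) *the origin is a regular saddle point of index $2$;*
2) *the origin is attracting for method (1.2), (1.3);*
3) *$\sigma\le C$ and $n\le(\alpha(1-\alpha))^{-C}$.*

We first describe polynomials $P$ whose eigenvalues outside $\Gamma$ are those of a prescribed matrix $\Lambda$. We then enlarge $\Lambda$ and move all its eigenvalues into the unit disc. The perturbation that does this is too small to change the inertia of the matrices $K_j$.

In this section $0<\alpha<1$ and $\delta=\alpha(1-\alpha)$. For a complex square matrix $\Lambda=I+D$ define the Hermitian matrices

$$B_1=I+\frac{\operatorname{Re}D}a,\qquad B_{2}=-\frac{\operatorname{Re}D}{2a}+\frac{\operatorname{Im}D}{2\gamma},\qquad B_{3}=-\frac{\operatorname{Re}D}{2a}-\frac{\operatorname{Im}D}{2\gamma},$$

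$$h=D^*D+\frac{\operatorname{Re}D}b,\qquad g=-\frac abD^*B_1D .$$

They satisfy

$$\sum B_j=I,\qquad\sum\lambda_jB_j=\Lambda. \tag{3.2}$$

We call $\Lambda$ *admissible* if $h>0$, all $B_j$ are nonsingular, and $\sum\nu_+(B_j)$ equals the order of $\Lambda$. In that case $\kappa(\Lambda)$ denotes the spectral radius of $h^{-1}g$. Direct sums of admissible matrices are admissible.

**Lemma 3.2** *Let $\Lambda$ be admissible, of order $d$ and with spectral radius less than $1$. Then there is a function (3.1) with $n=2d$ for which the origin is regular and attracting, has index $2\nu_+(B_1)$, and satisfies $|\sigma-\kappa(\Lambda)|\le2$.*

*Proof.* Define $P$ by (2.4) with

$$K_j=-(\Lambda-\lambda_j)^*B_j(\Lambda-\lambda_j).$$

By (3.2) and (2.3),

$$\sum K_j=D^*D-\frac ab(B_2+B_3)=h>0,\qquad P(1)=g .$$

Evaluating $h$ on eigenvectors of $\Lambda$ shows that all eigenvalues of $\Lambda$ lie outside $\Gamma$. So $K_j$ is nonsingular and $\nu_-(K_j)=\nu_+(B_j)$. By Lemma 2.5, $P$ has $d$ eigenvalues outside $\Gamma$ and $d$ inside.

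In the last factor of $K_j$ write $\Lambda-\lambda_j=(\Lambda-\lambda)+(\lambda-\lambda_j)$. The product $q_j(\lambda)(\lambda-\lambda_j)$ does not depend on $j$, and $\sum(\Lambda-\lambda_j)^*B_j=0$ by (3.2). Hence

$$P(\lambda)=\Big(\sum q_j(\lambda)(\Lambda-\lambda_j)^*B_j\Big)(\lambda-\Lambda).$$

So the $d$ eigenvalues outside $\Gamma$ are those of $\Lambda$. All eigenvalues of $P$ therefore lie in the open unit disc.

It remains to make the coefficients real and $T$ triangular. Write $P$ in the form (2.2), and replace each $X\in\{H,T\}$ by the real matrix

$$W(X\oplus\bar X)W^*,\qquad W=\frac1{\sqrt2}\begin{pmatrix}I&I\\-iI&iI\end{pmatrix}.$$

This adjoins the conjugate eigenvalues to those of $P$ and doubles the multiplicities of the eigenvalues of $H^{-1}P(1)$.

Next replace $T$ by $T+\varepsilon I$. For all small $\varepsilon>0$ its leading principal minors are nonzero, the eigenvalues of $P$ stay in the open unit disc, and $P(1)$ keeps its inertia. The spectral radius of $H^{-1}P(1)$ changes by less than $1$.

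Finally, apply to both $H$ and $T$ the real congruence that Lemma 2.7 provides for $T$. It preserves these properties and makes $T$ lower triangular. Put $J=H^{1/2}$ in (3.1). Since $f''(0)=P(1)$ and $H^{-1}S=H^{-1}P(1)-I$, Lemma 2.3 completes the proof. □

For matrices of order one we use the open sector

$$\Sigma=\{\lambda:\ B_1(\lambda)<0,\ B_3(\lambda)<0\}=\{1-x+iy:\ x>a,\ y>\gamma x/a\}.$$

Its vertex is $\omega$. By (2.3), it contains all points $\omega+z$ with $\pi/2<\arg z<5\pi/6$. It also contains the sector

$$\Sigma_0=\{1-x+iy:\ x>3/2,\ y>x/\sqrt3\},$$

which does not depend on $\alpha$.

On $\Sigma$ we have $|\lambda-1|^2>x^2/(ab)$. Therefore $|\lambda-1|^2(x-a)/x<h<|\lambda-1|^2$, while $g=|\lambda-1|^2(x-a)/b$. It follows that

$$B_2>1,\qquad h>|B_1|,\qquad \frac{x-a}b<\frac gh<\frac xb\qquad\text{on }\Sigma. \tag{3.3}$$

In particular, every point of $\Sigma$ is admissible.

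**Lemma 3.3** *Let $\Lambda_0$ be a matrix that does not depend on $\alpha$. Assume that:*

1) *its eigenvalues $\mu_1,\dots,\mu_r$ are simple and lie in $\Sigma_0$;*
2) *it is admissible for all $\alpha\in(0,1)$, and the eigenvalues of $h(\Lambda_0)$ and $B_j(\Lambda_0)$ are bounded away from zero uniformly in $\alpha$.*

*Then for every $\alpha\in(0,1)$ there is an admissible matrix $\Lambda$, of order at most $\delta^{-C}$ and with spectral radius less than $1$, such that*

$$\nu_+(B_1(\Lambda))=\nu_+(B_1(\Lambda_0)),\qquad \frac{2\kappa(\Lambda_0)-1}3\le\kappa(\Lambda)\le C .$$

*The constant $C$ depends only on $\Lambda_0$.*

*Proof.* The constants $C_1,C_2,C_3$ below depend only on $\Lambda_0$. Since $\delta\le1/4$, constant factors can be absorbed into powers of $\delta$.

*Step 1: a conformal map.* Put

$$R_0=2+\max_s|\mu_s|,\qquad\Omega=\Sigma\cap\{|\lambda|<R_0\},\qquad\mu_0=\omega+\tfrac\delta4e^{2\pi i/3}.$$

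Then $|\mu_0|\le\alpha+\delta/4<1$ and $\mu_0\in\Omega$, with $\operatorname{dist}(\mu_0,\partial\Omega)\ge\delta/8$. Let $\Phi$ map the unit disc conformally onto the convex domain $\Omega$, with $\Phi(0)=\mu_0$. Put $\psi=\Phi^{-1}$, $z_s=\psi(\mu_s)$ and $\rho=\max_s|z_s|$.

Choose $\varepsilon_0\in(0,1/8]$ not exceeding the distances from $\mu_1,\dots,\mu_r$ to $\partial\Sigma_0$. By convexity, the point $(1-t)\mu_0+t\mu_s$ is at distance at least $\varepsilon_0((1-t)\delta+t)$ from $\partial\Omega$. The Schwarz-Pick lemma gives

$$\frac{|\psi'(\lambda)|}{1-|\psi(\lambda)|^2}\le\frac1{\operatorname{dist}(\lambda,\partial\Omega)}.$$

Integrating along the segment from $\mu_0$ to $\mu_s$, we obtain

$$\frac12\ln\frac{1+|z_s|}{1-|z_s|}\le\frac{2R_0}{\varepsilon_0}\cdot\frac{\ln(1/\delta)}{1-\delta}.$$

Hence $1-\rho\ge\delta^{C_1}$.

The functions $-B_1\circ\Phi$ and $-B_3\circ\Phi$ are positive and harmonic. By (2.3), their values at zero are at least $\delta/(8a)\ge\delta/12$. Harnack's inequality and (3.3) give

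$$\min\{h,|B_1|,|B_2|,|B_3|\}\ge\frac{(1-\rho)\delta}{24}\quad\text{on }E=\Phi(\{|z|\le\rho\}). \tag{3.4}$$

*Step 2: two close matrices.* Take $N,Q$ from Lemma 2.6. The matrix $\bigoplus_{s=1}^r\Phi(z_sN)$ is normal. It is unitarily similar to $\operatorname{diag}(\mu_1,\dots,\mu_r)\oplus\Lambda'$, where $\Lambda'$ is diagonal with entries in $E$. Combining this similarity with a diagonalization of $\Lambda_0$, we find $Z$ such that

$$\tilde\Lambda:=\Lambda_0\oplus\Lambda'=Z\Big(\bigoplus_s\Phi(z_sN)\Big)Z^{-1},\qquad\|Z\|\,\|Z^{-1}\|\le C_2 .$$

Define

$$\Lambda=Z\Big(\bigoplus_s\Phi(z_sQ)\Big)Z^{-1}.$$

Since $Q$ is nilpotent, the only eigenvalue of $\Lambda$ is $\mu_0$. The Taylor coefficients of $\Phi$ are bounded by $R_0$, and $\|N^k-Q^k\|\le9k/l$. Therefore

$$\|\Lambda-\tilde\Lambda\|\le\frac{9C_2R_0}{l(1-\rho)^2}. \tag{3.5}$$

*Step 3: choice of $l$.* The matrix $\tilde\Lambda$ is admissible, and $\nu_+(B_1(\tilde\Lambda))=\nu_+(B_1(\Lambda_0))$. By assumption 2) and (3.4), all eigenvalues of $h(\tilde\Lambda)$ and $B_j(\tilde\Lambda)$ have modulus at least $\eta=\delta^{C_3}$. This bound does not depend on $l$.

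We have $\|\tilde\Lambda\|\le\|\Lambda_0\|+R_0$. On matrices of norm at most $\|\Lambda_0\|+R_0+1$, the maps $h,g,B_j$ have Lipschitz constants $O(1/\alpha)$, whatever the order, because $\gamma\ge\alpha/2$. By (3.5), we can choose $l$, bounded by a fixed power of $1/\delta$, so that each of these five matrices changes by at most $\eta/2$ when $\tilde\Lambda$ is replaced by $\Lambda$.

Then $h$ and the $B_j$ keep their inertia. So $\Lambda$ is admissible and has the required $\nu_+(B_1)$. Its order is $rl(l+1)\le\delta^{-C}$.

Finally, $\kappa=\max_{v\ne0}|v^*gv|/v^*hv$ and $h(\tilde\Lambda)\ge\eta I$. Hence

$$\frac{2\kappa(\tilde\Lambda)-1}3\le\kappa(\Lambda)\le2\kappa(\tilde\Lambda)+1 .$$

By (3.3), $\kappa(\Lambda_0)\le\kappa(\tilde\Lambda)\le\max\{\kappa(\Lambda_0),2R_0+2\}$. The number $\kappa(\Lambda_0)$ is bounded uniformly in $\alpha$, by assumption 2) and the formula for $g$. □

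*Proof of Theorem 3.1.* By Lemmas 3.2 and 3.3, it suffices to find one matrix $\Lambda_0$ that satisfies the assumptions of Lemma 3.3 and has $\nu_+(B_1)=1$. We use the fact that congruence can average the arguments of eigenvalues (compare [7]).

Let $\zeta=-5+3i$, $u=(2,\sqrt3,1)^T$ and

$$A=uu^T+\zeta\operatorname{diag}(1,1,0).$$

This matrix is congruent to $\operatorname{diag}(\zeta,\zeta,1)$. Its leading principal minors are $\zeta+4$, $\zeta(\zeta+7)$ and $\zeta^2$. By Lemma 2.7, there is a nonsingular $X$ for which $D_0=X^*\operatorname{diag}(\zeta,\zeta,1)X$ has the eigenvalues

$$-1+3i,\qquad\frac{-4+33i}5,\qquad\frac{-1+21i}{13}.$$

Put $\Lambda_0=I+wD_0$. For $w\ge20$ its eigenvalues are simple and lie in $\Sigma_0$. Further,

$$B_{2,3}=\frac w{2a}X^*\operatorname{diag}\Big(5\pm\frac{3a}\gamma,\ 5\pm\frac{3a}\gamma,\ -1\Big)X .$$

Since $3a/\gamma\ge3\sqrt3>5$, we have $\nu_+(B_2)=2$ and $\nu_+(B_3)=0$. The eigenvalues of both matrices are bounded away from zero uniformly in $\alpha$. Also,

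$$B_1=I+\frac waX^*\operatorname{diag}(-5,-5,1)X,\qquad h=w^2D_0^*D_0+\frac wb\operatorname{Re}D_0 .$$

As $1<a<3/2$ and $b>1/2$, we can fix $w$ independently of $\alpha$ so large that $h\ge I$, $\nu_+(B_1)=1$, and $B_1$ has no eigenvalues in $(-1,1)$. Then $\sum\nu_+(B_j)=3$, so $\Lambda_0$ is admissible and has all the required properties. □

## 4. Lower bounds for the dimension and the residual

In this section we show that every example like that of Theorem 3.1 needs a normalized residual greater than $2$, and a dimension that grows as $\alpha\to1$.

**Theorem 4.1** *Let $\alpha\in[0,1]$. Assume that:*

1) *$x_*$ is a regular saddle point of $f$ of index $\nu$;*
2) *$x_*$ is not repelling for method (1.2), (1.3).*

*Then $0<\alpha<1$, the index $\nu$ is even, and*

$$n\ge\frac{2-\alpha}{2(1-\alpha)}\,\nu,\qquad\sigma\ge\frac4{2-\alpha}. \tag{4.1}$$

*Proof.* By Lemma 2.3, all eigenvalues of $P$ lie in the closed unit disc. Since $\nu\ge1$, the matrix $H^{-1}S$ has an eigenvalue $s<-1$. For $\alpha=0$ we have $P(\lambda)=\lambda(\lambda H+S)$, which has the eigenvalue $-s>1$. Hence $\alpha>0$.

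If $\nu$ were odd, then $\det P(1)=\det f''(x_*)<0$. Since $\det P(\lambda)>0$ for large real $\lambda$, there would be a real eigenvalue greater than $1$. So $\nu$ is even.

In (2.4) the matrix $K_1$ is nonsingular and $\nu_-(K_1)=\nu$. Replace $K_2,K_3$ by $K_2+\varepsilon I$, $K_3+\varepsilon I$, which are nonsingular for small $\varepsilon>0$. Apply (2.5) and let $\varepsilon\to0$. Since $1$ is not an eigenvalue of $P$, we obtain

$$\sum_\lambda\max\Big\{0,\ b+\operatorname{Re}\frac1{\lambda-1}\Big\}\ge b\nu ,$$

where the sum runs over all $2n$ eigenvalues of $P$. For $|\lambda|\le1$, $\lambda\ne1$, we have $\operatorname{Re}(\lambda-1)^{-1}\le-1/2$. Therefore

$$n(1-\alpha)=2n\big(b-\tfrac12\big)\ge b\nu .$$

This excludes $\alpha=1$ and proves the first inequality in (4.1).

The second follows from the classical Kelvin-Tait-Chetaev argument (see [11, 12]). Suppose that $\sigma<2/b$, so that $2H+bS>0$. Put $G=\frac\alpha2(T-T^T)$ and

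$$P_\theta(t)=t^2H+t(2H+bS+\theta G)+H+S,\qquad0\le\theta\le1 .$$

Then $P_1(t)=P(1+t)$, and $P_\theta(0)$ is nonsingular. For real $y\ne0$ and $v\ne0$,

$$\operatorname{Im}\big(v^*P_\theta(iy)v\big)=y\,v^*(2H+bS)v\ne0 .$$

So the number of roots of $\det P_\theta$ with $\operatorname{Re}t>0$ does not depend on $\theta$. The polynomial $\det P_0$ has the factor $t^2+(2+bs)t+1+s$, which has a positive root. Hence $P$ has an eigenvalue with $\operatorname{Re}\lambda>1$, a contradiction. □

## 5. Corollaries

We begin with the two end methods.

**Corollary 5.1** *Let $\alpha\in\{0,1\}$. Then every regular saddle point is repelling. Every regular attracting point is a strict local minimizer, with $\sigma<1$ for $\alpha=0$ and $\sigma<2$ for $\alpha=1$.*

*Proof.* Theorem 4.1 gives everything except the bounds for $\sigma$. For $\alpha=0$ the bound follows from Lemma 2.3. For $\alpha=1$, all eigenvalues of $P$ at an attracting point lie inside $\Gamma$. So the matrices $P(\lambda_j)=q_j(\lambda_j)K_j$ are nonsingular, and $K_j>0$ by Lemma 2.5. Hence $0<K_1=(H+S)/3<H$, that is, $-H<S<2H$. □

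No such bound holds between the ends.

**Corollary 5.2** *For every $\alpha\in(0,1)$ and every $\sigma_0>0$ there is a function (3.1) for which the origin is the unique solution of (1.1), is regular and attracting, and has $\sigma>\sigma_0$.*

*Proof.* Take the scalar $\Lambda_0=1-x+ix$ with $x\ge2$. It satisfies the assumptions of Lemma 3.3, with $\nu_+(B_1)=0$, and $\kappa(\Lambda_0)>x-3/2$ by (3.3). For large $x$, Lemmas 3.3 and 3.2 give an attracting point of index $0$ with $\sigma>\sigma_0$. It is the unique global minimizer because $H+S>0$ and

$$f(z)=\tfrac12+\tfrac12z^T(H+S)z+\tfrac18(z^TSz)^2.\qquad\square$$

**Corollary 5.3** *Let $0<\alpha<1$, and let $C$ be the constant of Theorem 3.1. Consider regular stationary points of all problems (1.1). Then:*

1) *the indices of attracting points are exactly the nonnegative even numbers, and local maximizers are always repelling;*
2) *the least dimension $n(\alpha)$ in which a saddle point can attract satisfies*
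$$\frac{2-\alpha}{1-\alpha}\le n(\alpha)\le(\alpha(1-\alpha))^{-C};$$
3) *the infimum of $\sigma$ over attracting saddle points lies between $4/(2-\alpha)$ and $C$.*

*Proof.* Index $0$ occurs in Corollary 5.2. Applying Lemma 3.2 to direct sums of the matrix $\Lambda$ used for Theorem 3.1 gives every positive even index. The remaining claims follow from Theorems 3.1 and 4.1, since (4.1) implies $n>\nu$. □

The examples also cover variable parameters. In particular, they apply to every nonincreasing sequence allowed in [10] whose limit lies in $(0,1)$.

**Corollary 5.4** *Let $\alpha_k\in[0,1]$ be a given sequence with limit $\alpha\in(0,1)$, and let $F$ be the function of Theorem 3.1 for this $\alpha$. Then $F$, and every function sufficiently $C^2$-close to it near the origin, has a saddle point that is attracting for method (1.2), (1.3).*

*Proof.* By the implicit function theorem, the regular saddle point persists under small perturbations, and the eigenvalues of $P$ stay in the open unit disc. In a suitable norm, the maps $\Psi$ for all parameters near $\alpha$ contract a common neighbourhood of the fixed point with a common ratio. The finitely many earlier steps are $C^1$ maps that fix this point. □

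Two simple modifications remove the phenomenon. The first is the adaptive rule tested in [10].

**Corollary 5.5** *Every regular saddle point is repelling for method (1.2) in each of the following cases:*

1) *formula (1.3) is used and, near that point, $\alpha_k=c_0\|x_k-x_{k-1}\|$ with a constant $c_0>0$;*
2) *$\alpha\in[0,1]$ is constant and (1.3) is replaced by $\frac12(F(x,y)+F(y,x))$.*

*Proof.* The map $z\mapsto\|z\|z$ is $C^1$ with zero derivative at the origin. So in case 1) the map $\Psi$ is $C^1$ and has the same derivative at the fixed point as for $\alpha=0$. In case 2) the matrix $T$ in (2.2) is replaced by $S/2$. For an eigenvalue $s<-1$ of $H^{-1}S$, the factor $\lambda^2+(b\lambda+\alpha/2)s$ of $\det P$ is negative at $\lambda=1$. In both cases $\Psi'(0)$ has an eigenvalue greater than $1$, and the proof of Lemma 2.3 applies. □

## 6. Conclusion

Consider method (1.2) with the divided difference (1.3) and a constant parameter. At regular stationary points, attraction implies local minimality and a bound on the normalized residual only for the Gauss-Newton and Secant methods. Both implications fail for every intermediate parameter, even for quadratic residuals that satisfy the rank and Lipschitz assumptions of [10] globally. The first implication remains valid when $n<(2-\alpha)/(1-\alpha)$ or $\sigma<4/(2-\alpha)$.

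The residual threshold is optimal up to an absolute factor. The least dimension of an attracting saddle point is bounded above and below by powers of $1/(1-\alpha)$ as $\alpha\to1$. We have not optimized the constant $C$, and the exact threshold and the exact growth of this dimension remain open.
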